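# A SHORT CONVERGENCE PROOF FOR A PARALLEL GAUSS-SEIDEL METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yang, Wang and Xu proposed a parallel Gauss-Seidel method for finite-dimensional separable convex programs with linear constraints. We give a short, self-contained proof of their convergence theorem for any number of blocks, under their assumptions: a saddle point exists, and the correction matrix has a positive definite symmetric part. We fix a saddle point and show that the point nearest to it in the closure of the iterates is the limit. No lower bound on the step size, no summation and no limit in a variational inequality is needed. The step size is normalized as their contraction inequality requires. An example shows that twice this step, which a literal reading of their formula gives, may fail to converge.

## 1. Introduction

This note concerns the convex program

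$$
\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^m A_ix_i=b,\ x_i\in X_i\Big\}. \tag{1}
$$

Here $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. Each $X_i\subseteq\mathbb R^{n_i}$ is closed and convex, and each $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ is closed, proper and convex.

For two blocks, (1) is commonly solved by the alternating direction method of multipliers [6,8], whose direct extension to three blocks may diverge [2]. Yang, Wang and Xu [14] arrange the blocks in pairs, sweep through the pairs in parallel to obtain a predictor $\tilde\omega^k$ from the iterate $\omega^k$, and then make a correction. Their main result [14, Theorem 3.4] is the global convergence of this scheme. Its proof is written out for $m=4$.

The correction is of the projection and contraction type [9,13]. Once the predictor is expressed as a monotone inclusion, convergence also follows from general theorems of Latafat and Patrinos [11, Theorem 3.1], Giselsson [7, Theorem 2], and Bùi and Combettes [1, Theorem 4.2]. A recent inexact version is [12, Theorem 3.5]. These are the closest results we know. Their proofs and the proof in [14] share one plan. After showing that the distance to each solution does not increase, they

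- (a) deduce that the decrements of this distance tend to zero, usually by summation;
- (b) use a uniform bound on the step size, or on the depth of the separating cut, to obtain $\omega^k-\tilde\omega^k\to0$;
- (c) pass to the limit in the optimality condition along a subsequence, using lower semicontinuity or maximal monotonicity.

In this note, (a)–(c) are replaced by a two-line proof that the predictor is continuous and the choice of a nearest point. The relation $\omega^k-\tilde\omega^k\to0$ then follows from convergence instead of preceding it. All blocks are treated by one computation.

The ingredients have earlier sources. The inclusion and the contraction inequality in Lemma 3.1 appear in [14], and the continuity estimate is that of [1, Proposition 3.10]. We prove all three again. The principle that continuity and strict decrease of distance force convergence is classical: see Diaz and Metcalf [3], the paracontraction theorem of Elsner, Koltracht and Neumann [5], and [10] for its use with other algorithms. Minimizing a distance is the device of the textbook proof of Edelstein's theorem [4]. Our contribution is to shorten the analysis of the present method by this route. The argument uses finite dimension, which is the setting of [14], and does not recover the Hilbert space results of [1,7,11,12].

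## 2. Notations and preliminaries

Write $u=(x_1,\dots,x_m)\in\mathbb R^n$, $\omega=(u,\lambda)\in\mathbb R^{n+l}$, $A=(A_1,\dots,A_m)$ and $\|x\|_Q^2=x^TQx$. Let $f_i$ equal $\theta_i$ on $X_i$ and $+\infty$ elsewhere, and put

$$
M(\omega)=\big(\partial f_1(x_1)-A_1^T\lambda\big)\times\cdots\times\big(\partial f_m(x_m)-A_m^T\lambda\big)\times\{Au-b\}. \tag{2}
$$

By the definition of a subgradient, $\mathcal W^*=\{\omega\mid 0\in M(\omega)\}$ is the solution set of the mixed variational inequality of [14], that is, the set of saddle points of the Lagrangian. If $(u^*,\lambda^*)\in\mathcal W^*$, then $u^*$ solves (1). Indeed, $u^*$ is feasible, and every feasible $u$ satisfies

$$
\sum_i f_i(x_i)-\sum_i f_i(x_i^*)\ge(\lambda^*)^TA(u-u^*)=0.
$$

**Assumption 1.** $\mathcal W^*\ne\emptyset$.

In particular, each $f_i$ is closed, proper and convex. The map $M$ is monotone:

$$
(\omega-\omega')^T(g-g')\ge0\qquad\text{for } g\in M(\omega),\ g'\in M(\omega'). \tag{3}
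$$

To see this, note that the terms containing $A$ cancel, and add the subgradient inequalities of $f_i$ at $x_i$ and $x_i'$.

We use one textbook fact. If $f$ is closed, proper and convex and $q$ is a quadratic with positive definite Hessian, then $f+q$ has a unique minimizer $y$, and $-\nabla q(y)\in\partial f(y)$.

## 3. Algorithm and Main Results

We first restate the method of [14] and then prove that it converges.

### 3.1. The algorithm

Fix $\beta>0$ and symmetric positive definite matrices $Q_1,\dots,Q_m$. The pairs are $\{1,2\},\{3,4\},\dots$, and the last block stands alone if $m$ is odd. The other blocks that enter the $i$-th subproblem with their old values are indexed by

$$
J_i=\begin{cases}\{1,\dots,m\}\setminus\{i\},& i\text{ odd},\\ \{1,\dots,m\}\setminus\{i-1,i\},& i\text{ even}.\end{cases}
$$

The correction matrix $G$ of [14] acts on $d=(d_1,\dots,d_m,d_\lambda)$ by

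$$
(Gd)_i=Q_id_i-\beta A_i^T\sum_{j\in J_i}A_jd_j,\qquad (Gd)_\lambda=\frac1\beta\, d_\lambda. \tag{4}
$$

**Assumption 2.** $G+G^T$ is positive definite. Equivalently, there is $c>0$ with $d^TGd\ge c\|d\|^2$ for all $d$.

**Algorithm 1.** From any $\omega^0\in\mathbb R^{n+l}$, generate $\tilde\omega^k=P(\omega^k)$ and $\omega^{k+1}=S(\omega^k)$, where $P$ and $S$ are defined as follows.

*Step 1 (Prediction).* Given $\omega=(u,\lambda)$, let $\tilde x_i$ be the minimizer over $y$ of

$$
f_i(y)-\lambda^TA_iy+\frac\beta2\Big\|A_iy+\sum_{j\in J_i}A_jx_j+\sum_{j\notin J_i\cup\{i\}}A_j\tilde x_j-b\Big\|^2+\frac12\|y-x_i\|_{Q_i}^2. \tag{5}
$$

The second sum is empty for odd $i$ and equals $A_{i-1}\tilde x_{i-1}$ for even $i$. Put $\tilde\lambda=\lambda-\beta(A\tilde u-b)$ and $P(\omega)=(\tilde u,\tilde\lambda)$.

*Step 2 (Correction).* Let $d=\omega-P(\omega)$. If $d=0$, put $S(\omega)=\omega$. Otherwise $Gd\neq0$ by Assumption 2, and we put

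$$
S(\omega)=\omega-\alpha Gd,\qquad \alpha=\frac{d^TGd}{\|Gd\|^2}>0. \tag{6}
$$

We omit the stopping test $\|\omega^k-\tilde\omega^k\|<tol$, so that the sequences are infinite.

**Remark 1.** In [14, Lemma 3.2] the step size reads $\|d\|^2_{G+G^T}/\|Gd\|^2$, which taken literally is twice (6). The contraction inequality [14, Theorem 3.3] needs the numerator $d^TGd=\frac12\|d\|_{G+G^T}^2$, and we read the formula in this way. With the doubled step the convergence theorem is false, as Section 4.1 shows.

**Remark 2.** Assumption 2 holds if $2Q_i-\nu_i\beta A_i^TA_i$ is positive definite for all $i$, where $\nu_i=2m-3$ for a paired block and $\nu_i=2m-2$ for an unpaired one. Indeed, applying $2(A_id_i)^TA_jd_j\le\|A_id_i\|^2+\|A_jd_j\|^2$ for each $i$ and each $j\in J_i$ gives

$$
2d^TGd\ge\sum_i d_i^T(2Q_i-\nu_i\beta A_i^TA_i)d_i+\frac2\beta\|d_\lambda\|^2.
$$

For even $m$ this is the criterion obtained in [14] from diagonal dominance.

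### 3.2. Convergence Analysis

Assumptions 1 and 2 are in force throughout this subsection.

**Lemma 3.1.** *The map $P$ is continuous. For every $\omega$, the vector $d=\omega-P(\omega)$ satisfies*

$$
Gd\in M(P(\omega)). \tag{7}
$$

*If $d\ne0$, then for every $\omega^*\in\mathcal W^*$,*

$$
\|S(\omega)-\omega^*\|^2\le\|\omega-\omega^*\|^2-\alpha\, d^TGd<\|\omega-\omega^*\|^2. \tag{8}
$$

*Proof.* At $y=\tilde x_i$, the vector in the penalty term of (5) is $A\tilde u-b+\sum_{j\in J_i}A_jd_j$. The gradient of the smooth part of (5) at this point is therefore $-A_i^T\tilde\lambda-(Gd)_i$, so $(Gd)_i\in\partial f_i(\tilde x_i)-A_i^T\tilde\lambda$. Also $(Gd)_\lambda=A\tilde u-b$. This proves (7).

Apply (3) to two instances of (7). With $e=P(\omega)-P(\omega')$ we get $c\|e\|^2\le e^TGe\le e^TG(\omega-\omega')$. Hence $c\|e\|\le\|G(\omega-\omega')\|$, and $P$ is continuous.

Apply (3) to (7) and $0\in M(\omega^*)$. We get $(\omega-\omega^*)^TGd\ge d^TGd$, so for $d\neq 0$,

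$$
\|\omega-\alpha Gd-\omega^*\|^2\le\|\omega-\omega^*\|^2-2\alpha\,d^TGd+\alpha^2\|Gd\|^2 .
$$

Since $\alpha\|Gd\|^2=d^TGd>0$, this is (8). $\square$

**Theorem 3.2.** *Under Assumptions 1 and 2, for any $m$ and any $\omega^0$, the sequences $\{\omega^k\}$ and $\{\tilde\omega^k\}$ of Algorithm 1 converge to the same point $\omega^\infty\in\mathcal W^*$.*

*Proof.* Fix $\omega^*\in\mathcal W^*$. Let $K$ be the closure of $\{\omega^k\mid k\ge0\}$ in $\mathbb R^{n+l}$, and let $\omega^\infty$ be a point of $K$ nearest to $\omega^*$.

Suppose that $P(\omega^\infty)\ne\omega^\infty$. Then $S$ is continuous at $\omega^\infty$, because $P$ is continuous and the denominator in (6) is nonzero there. Since $S$ maps iterates to iterates, $S(\omega^\infty)\in K$. By (8) this point is strictly nearer to $\omega^*$, a contradiction.

Thus $P(\omega^\infty)=\omega^\infty$, and (7) gives $\omega^\infty\in\mathcal W^*$. By (8) with $\omega^\infty$ in place of $\omega^*$, the numbers $\|\omega^k-\omega^\infty\|$ do not increase. Their infimum is $0$ because $\omega^\infty\in K$. Hence $\omega^k\to\omega^\infty$, and $\tilde\omega^k=P(\omega^k)\to P(\omega^\infty)=\omega^\infty$. $\square$

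Theorem 3.2 contains all four assertions of [14, Theorem 3.4]: the iterates are bounded, $\|\omega^k-\tilde\omega^k\|\to0$, the only cluster point of the predictors is a primal-dual solution of (1), and the iterates converge to a point of $\mathcal W^*$. The contraction inequality [14, Theorem 3.3] is (8).

**Remark 3.** Replace the step $\alpha$ by $\gamma(\omega)\alpha$, where $\gamma$ is any continuous function from $\{\omega\mid P(\omega)\ne\omega\}$ to $(0,2)$. The decrement in (8) becomes $\gamma(2-\gamma)\alpha\,d^TGd>0$, so Theorem 3.2 and its proof are unchanged. The function $\gamma$ need not stay away from $0$ or $2$.

## 4. Examples

This section illustrates Remarks 1 and 3 and is not needed for the proof. Take $m=l=4$, $X_i=\mathbb R$, $\theta_i=0$, $A=I$, $b=0$, $\beta=\frac12$ and $Q_i=2$. Then $\mathcal W^*=\{0\}$ and $G=2I$, and the criterion of Remark 2 holds. Step 1 gives

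$$
P(u,\lambda)=\tfrac15(4u+2\lambda,\ 4\lambda-2u),\qquad d=\tfrac15(u-2\lambda,\ \lambda+2u).
$$

Hence $\omega^Td=\|d\|^2=\frac15\|\omega\|^2$. For $\omega\neq0$ we have $\alpha=\frac12$, so the step $\gamma\alpha$ sends $\omega$ to $\omega-\gamma d$, and

$$
\|\omega-\gamma d\|^2=\Big(1-\frac{\gamma(2-\gamma)}5\Big)\|\omega\|^2. \tag{9}
$$

### 4.1. The doubled step

The numerator $\|d\|_{G+G^T}^2$ corresponds to $\gamma=2$. By (9), both $\|\omega^k\|$ and $\|\omega^k-\tilde\omega^k\|$ are then constant, and the method fails from every $\omega^0\ne0$. If $\|\omega^0\|=\sqrt5/2$, then $\|Gd\|=1$ at every iteration. The same failure therefore occurs when the denominator is read as $\|Gd\|$, without the square.

### 4.2. Vanishing steps

Let $\gamma(\omega)=\min\{1,\|\omega\|^2\}$ and $r_k=\|\omega^k\|^2$, with $r_0=1$. By (9),

$$
r_k\big(1-\tfrac25r_k\big)\le r_{k+1}\le r_k\le1 .
$$

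Thus $1/r_{k+1}\le1/r_k+1$, and so $r_k\ge1/(k+1)$. By Remark 3, the proof of Theorem 3.2 applies and gives $\omega^k\to0$. Yet the steps $\gamma\alpha=r_k/2$ tend to zero, and

$$
\sum_k\|\omega^k-\tilde\omega^k\|^2=\frac15\sum_kr_k=\infty .
$$

So the proof does not rely, even implicitly, on a positive lower bound for the steps or on square summability of the residuals.

## 5. Conclusion

When a saddle point exists and $G+G^T$ is positive definite, the convergence of the parallel Gauss-Seidel method with step (6) rests on the single inclusion (7). Monotonicity turns it into continuity of the predictor and strict decrease of the distance to every saddle point. The limit is then the point of the closure of the iterates nearest to any given saddle point.

## REFERENCES

Statement numbers in [1,7,11,12] refer to the arXiv versions.

[1] M. N. Bùi and P. L. Combettes, Warped proximal iterations for monotone inclusions, *J. Math. Anal. Appl.*, 491 (2020), 124315. arXiv:1908.07077.

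[2] C. Chen, B. He, Y. Ye and X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Math. Program.*, 155 (2016), 57–79.

[3] J. B. Diaz and F. T. Metcalf, On the set of subsequential limit points of successive approximations, *Trans. Amer. Math. Soc.*, 135 (1969), 459–485.

[4] M. Edelstein, On fixed and periodic points under contractive mappings, *J. London Math. Soc.*, 37 (1962), 74–79.

[5] L. Elsner, I. Koltracht and M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, *Numer. Math.*, 62 (1992), 305–319.

[6] D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, *Comput. Math. Appl.*, 2 (1976), 17–40.

[7] P. Giselsson, Nonlinear forward-backward splitting with projection correction, *SIAM J. Optim.*, 31 (2021), 2199–2226. arXiv:1908.07449.

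[8] R. Glowinski and A. Marroco, Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires, *RAIRO Anal. Numér.*, 9 (1975), 41–76.

[9] B. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.*, 35 (1997), 69–76.

[10] K. Lange, J.-H. Won, A. Landeros and H. Zhou, Nonconvex optimization via MM algorithms: Convergence theory, arXiv:2106.02805, 2021.

[11] P. Latafat and P. Patrinos, Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators, *Comput. Optim. Appl.*, 68 (2017), 57–93. arXiv:1602.08729.

[12] R. T. Marcavillaca and F. Roldán, Inexact warped resolvent iterations, arXiv:2606.15426, 2026.

[13] M. V. Solodov and P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.*, 34 (1996), 1814–1830.

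[14] X. Yang, N. Wang and L. Xu, A parallel Gauss-Seidel method for convex problems with separable structure, *Numer. Algebra Control Optim.*, 10 (2020), 557–570.
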